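# A SHORT PROOF THAT FIXING AT ZERO SUFFICES FOR LIFTED COVERS OF THE COMPLEMENTARITY KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

De Farias, Johnson, and Nemhauser showed that, for the complementarity knapsack polytope with positive weights, fixing variables at positive values produces no sequentially lifted cover inequalities beyond those produced by fixing at 0. We give a short, self-contained proof. We evaluate the final inequality at two kinds of feasible points, one obtained by a perturbation and the other by a scaling, and conclude that every variable fixed at a positive value has its knapsack weight as lifting coefficient. The proof needs no classification of the intermediate inequalities, and it applies unchanged when the complementary pairs form an arbitrary graph. We also verify directly the two families of facets found by the same authors.

*Key words.* Knapsack problem, complementarity, cover inequality, sequential lifting.

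**1. Introduction.** Let $M=\{1,\ldots,m\}$, let $N_i=\{1,\ldots,n_i\}$ for $i\in M$, and let $I$ be the set of pairs $ij$ with $i\in M$ and $j\in N_i$. The feasible set $S$ of the complementarity knapsack problem consists of the solutions of

$$\sum_{ij\in I}a_{ij}x_{ij}\le b, \tag{1}$$

$$x_{ij}x_{ij'}=0,\qquad j,j'\in N_i,\ j\ne j',\ i\in M, \tag{2}$$

$$0\le x_{ij}\le 1,\qquad ij\in I. \tag{3}$$

As $S$ is a finite union of polytopes, $PS=\operatorname{conv}(S)$ is a polytope.

The problem goes back to Ibaraki et al. (1978), and constraints (2) to Beale and Tomlin (1970). De Farias, Johnson, and Nemhauser (2002), henceforth DJN, adapted to $PS$ the lifted cover inequalities of 0–1 programming, for which see Hojny et al. (2020). Their Theorems 1 and 2 give two families of facets, later generalized by de Farias et al. (2014). Del Pia et al. (2022a) derived further facets from packs. Richard et al. (2003) developed the lifting of continuous variables for the mixed 0–1 knapsack polytope.

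Our subject is Theorem 3 of DJN. It says that a nontrivial facet-defining inequality obtained by lifting a cover inequality, with the other variables fixed at arbitrary feasible values, can also be obtained from a larger cover with all fixed variables at 0. The only earlier proof we know is the original one, which follows the lifting procedure through two phases. In the first phase all coefficients equal the knapsack weights (their Proposition 14). The second is reduced to the lifting of so-called fundamental complementarity inequalities, along the lines of their Propositions 9 and 11. Variables fixed at 1 and at fractional values are then treated separately (their Propositions 15 and 16), and the proof of Proposition 15 is omitted.

We work with the final inequality instead. A perturbation like the one in Propositions 14 and 16 of DJN shows that a variable fixed at a positive value has coefficient at least its weight, with equality if the value is fractional. The new step is a scaling argument that rules out a larger coefficient for a variable fixed at 1. Fundamental complementarity inequalities play no role, and we never compute or bound the coefficient of a variable fixed at 0.

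We often denote elements of $I$ by single letters $k,l$, and we identify a singleton with its element. Two indices *conflict* if they are $ij$ and $ij'$ with $j\ne j'$. If $k$ and $l$ conflict, then $x_k+x_l\le1$ holds on $S$, and hence on $PS$. For $T\subseteq I$, let $a(T)=\sum_{l\in T}a_l$, let $e_T$ be the incidence vector of $T$, and let $M_T=\{i: ij\in T\text{ for some }j\}$. A point is *tight* for an inequality if it satisfies it at equality. We need only the following assumptions, both implied by those of DJN.

ASSUMPTION 1. *$b>0$, and $a_l>0$ for all $l\in I$.*

ASSUMPTION 2 (used only in §3). *$a_{i1}\ge\cdots\ge a_{in_i}$ for all $i\in M$.*

Section 2 recalls sequential lifting. Section 3 verifies the two families of facets. Section 4 proves the main theorem and does not depend on §3. Section 5 treats conflict graphs. Theorems are numbered as in DJN.

**2. Sequentially lifted cover inequalities.** This section gives the definitions and two standard facts about lifting (see Padberg 1973, Wolsey 1976), with proofs.

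DEFINITION 1. Let $\tilde x\in S$ and $C\subseteq I$. Partition $I-C$ into $F_0$, $F_1$, and $F_2$ according to whether $\tilde x_l$ is 0, 1, or fractional, and put

$$K=C\cup F_1\cup F_2,\qquad \tilde b=b-\sum_{l\in F_1\cup F_2}a_l\tilde x_l\ \ge 0.$$

The set $C$ is a *cover for $\tilde x$* if no two elements of $K$ conflict and $a(C)>\tilde b$. Its *cover inequality* is

$$\sum_{l\in C}a_lx_l\le\tilde b. \tag{4}$$

A cover for $\tilde x=0$ is simply called a *cover*. □

This is equivalent to Definition 2 of DJN. To lift (4), choose an order on $I-C$, and for $k\in I-C$ let

$$Q_k=\{x\in PS: x_l=\tilde x_l\text{ for every }l\text{ that comes after }k\}.$$

Step $k$ adds a term $\alpha_k(x_k-\tilde x_k)$ to the left-hand side of the current inequality. The values of $\alpha_k$ that make the result valid for $Q_k$ form a closed interval, and the *lifting coefficient* is a finite endpoint of this interval. If there is no finite endpoint, $x_k$ cannot be lifted at that step. When all steps can be carried out, the result is the *sequentially lifted cover inequality*

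$$\sum_{l\in C}a_lx_l+\sum_{l\in I-C}\alpha_l(x_l-\tilde x_l)\le\tilde b. \tag{5}$$

DEFINITION 2. A *witness* for $k\in I-C$ is a point $z\in Q_k$ that is tight for (5) and has $z_k\ne\tilde x_k$. □

LEMMA 1. *An inequality of the form (5) is obtained by sequentially lifting (4) in a given order iff it is valid for $PS$ and every $k\in I-C$ has a witness.*

PROOF. On $Q_k$, inequality (5) coincides with the inequality of step $k$, and the last $Q_k$ is $PS$. So all steps give valid inequalities iff (5) is valid for $PS$. Suppose this is the case. The interval of step $k$ is defined by one linear inequality in $\alpha_k$ for each vertex $v$ of $Q_k$ with $v_k\ne\tilde x_k$. Hence $\alpha_k$ is an endpoint iff some vertex of $Q_k$ is a witness. Finally, any witness is a convex combination of tight vertices of $Q_k$, at least one of which is a witness. □

DJN compute the endpoints by optimizing a ratio over the vertices of $PS$ that lie in $Q_k$; see their (8) and (9). One could also optimize over $S\cap Q_k$. These conventions agree with ours when $F_2=\varnothing$, since $Q_k$ is then a face of $PS$. For any $F_2$, and under each convention, a point attaining the optimal ratio is a witness. In §4 we use only the validity of (5) and the existence of witnesses, so the proof covers all of these conventions.

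LEMMA 2. *If $\tilde x=0$, the inequality of step $k$ defines a facet of $Q_k$. In particular, the sequentially lifted cover inequality defines a facet of $PS$.*

PROOF. Since $0<b<a(C)$, the hyperplane of (4) meets the interior of $[0,1]^C$. So $S$ contains $|C|$ linearly independent tight points supported on $C$. Append the witnesses in the lifting order. Each is positive in a coordinate where all preceding points vanish. After step $k$ we therefore have as many linearly independent tight points in $Q_k$ as there are free variables, while $0\in Q_k$ is not tight. □

**3. Two families of facet-defining inequalities.** Here $\tilde x=0$ and Assumption 2 holds. By Lemmas 1 and 2, an inequality of the form (5) defines a facet if it is valid and has witnesses for some order. For the first family this is essentially the argument of DJN, and we include it for completeness.

THEOREM 1. *Let $C=\{i1:i\in M_C\}$ be a cover, and let $\lambda=a(C)-b$. Call $ij$ light if $i\in M_C$ and $a_{ij}<a_{i1}-\lambda$. If there is a light index, then*

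$$\sum_{i\in M_C}\sum_{j\in N_i}\max\{a_{ij},\,a_{i1}-\lambda\}\,x_{ij}\le b \tag{6}$$

*defines a facet of $PS$.*

PROOF. Let $x\in S$. If $x$ vanishes at all light indices, (6) follows from (1). Otherwise each $i\in M_C$ contributes at most $a_{i1}$ to the left-hand side, and one of them at most $a_{i1}-\lambda$. The total is at most $a(C)-\lambda=b$.

Place first the indices $ij\notin C$ with $i\in M_C$. For such an index let $D=(C-i1)\cup ij$. A witness is $e_D$ if $ij$ is light, and $(b/a(D))e_D$ otherwise. For $ij$ with $i\notin M_C$, take the witness of a light index, which satisfies (1) strictly, and give $x_{ij}$ a small positive value. □

DJN obtain the second family by solving the lifting problems in a particular order. We check it directly, with tight points of the kind that Del Pia et al. (2022a) use for pack inequalities.

THEOREM 2. *Let $C=\{i'j'\}\cup\{in_i:i\in M_C-i'\}$ be a cover. Put $p_i=a_{in_i}$, and suppose that $\delta=b-\sum_{i\in M_C}p_i>0$. Then*

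$$\sum_{j\in N_{i'}}\max\{a_{i'j},\,p_{i'}+\delta\}\,x_{i'j}+\sum_{i\in M_C-i'}\sum_{j\in N_i}p_i\max\Big\{1,\frac{a_{ij}}{p_i+\delta}\Big\}x_{ij}\le b \tag{7}$$

*defines a facet of $PS$. It is obtained by lifting the cover inequality in any order that begins with $i'n_{i'}$.*

PROOF. For $x\in S$ and $i\in M_C$, let

$$w_i=\sum_{j\in N_i}a_{ij}x_{ij},\qquad y_i=\sum_{j\in N_i}\max\Big\{1,\frac{a_{ij}}{p_i+\delta}\Big\}x_{ij}.$$

Then (7) reads

$$\sum_{i\in M_C}p_iy_i+\delta y_{i'}\le b. \tag{8}$$

Since $p_i\le a_{ij}$, we have $p_iy_i\le w_i$. Let $y_s$ be the largest of the $y_i$. If $y_s\le1$, then (8) follows from the definition of $\delta$. If $y_s>1$, then (2) and (3) force $(p_s+\delta)y_s=w_s$, and the left-hand side of (8) is at most

$$\sum_{i\in M_C-s}p_iy_i+(p_s+\delta)y_s\le\sum_{i\in M_C}w_i\le b.$$

Thus (7) is valid.

A point with all $y_i=1$ is tight. Let $P=\{in_i:i\in M_C\}$. The point $e_P$ has weight $b-\delta$ and is a witness for $i'n_{i'}$. For any other $ij\notin C$, modify $e_P$ as follows. If $i\in M_C$, set $x_{in_i}=0$ and $x_{ij}=\min\{1,(p_i+\delta)/a_{ij}\}$. If $i\notin M_C$, set $x_{ij}=\min\{1,\delta/a_{ij}\}$. In both cases $y$ is unchanged and the weight grows by at most $\delta$, so we obtain a witness for $ij$. □

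**4. Variables fixed at positive values.** We return to an arbitrary $\tilde x\in S$, with the notation of Definition 1. If $C$ is a cover for $\tilde x$, then $K$ is a cover, because $a(K)\ge a(C)+b-\tilde b>b$. The following statement contains Theorem 3 of DJN, and it also identifies the new lifting order.

THEOREM 3. *Let $C$ be a cover for $\tilde x\in S$, and let (5) be obtained by sequentially lifting (4). Then $\alpha_k=a_k$ for every $k\in F_1\cup F_2$. Moreover, (5) is obtained by sequentially lifting the cover inequality*

$$\sum_{l\in C\cup F_1\cup F_2}a_lx_l\le b, \tag{9}$$

*with the variables indexed by $F_0$ fixed at 0 and lifted in their original relative order.*

PROOF. We assume that $\tilde b>0$, and reduce the case $\tilde b=0$ to this one at the end.

*Perturbation.* Let $k\in F_1\cup F_2$, and let $t\in[0,1]$ be close to $\tilde x_k$. Set $x_k=t$, keep $x_l=\tilde x_l$ for the other $l\notin C$, and give every variable in $C$ the value

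$$\frac{\tilde b-a_k(t-\tilde x_k)}{a(C)}\in(0,1).$$

This point is supported on $K$ and is tight for (1), so it belongs to $S$. Substituting it in (5) gives $(\alpha_k-a_k)(t-\tilde x_k)\le0$. Taking $t<\tilde x_k$, we get $\alpha_k\ge a_k$. If $k\in F_2$, we may also take $t>\tilde x_k$, and so $\alpha_k=a_k$.

*Scaling.* Suppose that $F=\{l\in F_1:\alpha_l>a_l\}$ is nonempty, and let $k$ be its first element in the lifting order. Put $r=b-a(F)\ge\tilde b>0$, and write $\alpha_l=a_l$ for $l\in C$. Since $\alpha_l=a_l$ throughout $K-F$, inequality (5) reads

$$\sum_{l\notin F}\alpha_lx_l\le r+\sum_{l\in F}\alpha_l(1-x_l). \tag{10}$$

An index $l$ that conflicts with $k$ lies in $F_0$. It comes after $k$, since otherwise its witness would have $x_l>0$ and $x_k=1$, contrary to $x_k+x_l\le1$. Hence a witness $z$ for $k$ is a tight point with

$$z_k<1,\qquad z_l=1\ \text{ for }l\in F-k,\qquad z_l=0\ \text{ for all }l\text{ that conflict with }k. \tag{11}$$

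Write $z$ as a convex combination, with positive multipliers, of points of $S$. All of them are tight and agree with $z$ wherever $z$ is 0 or 1, and one of them has $k$th coordinate less than 1. So there is a tight point of $S$ satisfying (11), which we again call $z$.

Let $\epsilon=1-z_k>0$. By (1), and by equality in (10),

$$\sum_{l\notin F}a_lz_l\le r+a_k\epsilon,\qquad\qquad\sum_{l\notin F}\alpha_lz_l=r+\alpha_k\epsilon. \tag{12}$$

Define $\hat x$ by

$$\hat x_l=\begin{cases}1&\text{if }l\in F,\\[4pt] \dfrac{r}{r+a_k\epsilon}\,z_l&\text{otherwise.}\end{cases}$$

This point satisfies (3). It satisfies (2) by (11), as only $k$ can have entered the support. It satisfies (1), because its weight is at most $a(F)+r=b$ by (12). So $\hat x\in S$. But

$$\sum_{l\notin F}\alpha_l\hat x_l=r\,\frac{r+\alpha_k\epsilon}{r+a_k\epsilon}>r,$$

which contradicts (10). Therefore $F=\varnothing$.

*Conclusion.* Inequality (5) is thus $\sum_{l\in K}a_lx_l+\sum_{l\in F_0}\alpha_lx_l\le b$. A witness for $k\in F_0$ is a tight point of $PS$ that is positive at $k$ and vanishes at the later indices of $F_0$. It is therefore still a witness when the lifting starts from (9), and Lemma 1 gives the second assertion.

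*The case $\tilde b=0$.* Let $k$ be the first index lifted, and let $z$ be a witness for it. Tightness and (1) give

$$0\le\sum_{l\in C}a_lz_l=\alpha_k(\tilde x_k-z_k)\le a_k(\tilde x_k-z_k).$$

Hence $z_k<\tilde x_k$, so $k\in F_1\cup F_2$ and $\alpha_k\le a_k$. The perturbation with $t<\tilde x_k$ is still feasible, so $\alpha_k=a_k$. The first step thus produces the cover inequality of $C\cup k$ for $\tilde x$. Its right-hand side is $a_k\tilde x_k>0$, and $K$ and $F_0$ are unchanged, so the case already proved applies. □

The proof uses the fact that a variable conflicting with one still fixed at 1 has no lifting coefficient. In the notation of Lemma 1 of DJN, such a variable has $\alpha^{\min}=-\infty$ and $\alpha^{\max}=\infty$. The next example illustrates the theorem and shows why this matters.

EXAMPLE 1. Let (1) be

$$x_{11}+(3x_{21}+x_{22})+(3x_{31}+x_{32})\le4.$$

Let $\tilde x=e_{32}$ and $C=\{11,21\}$, so that (4) is $x_{11}+3x_{21}\le3$. Lifting in the order $22,32,31$ gives

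$$x_{11}+(3x_{21}+2x_{22})+\big(\tfrac32x_{31}+x_{32}\big)\le4,$$

with witnesses $(1,0,1,0,1)$, $(1,1,0,0,0)$, and $(1,0,1,\frac23,0)$. This is (7) for the cover $K=\{11,21,32\}$.

The order $22,31,32$ cannot be used, because $x_{31}$ vanishes on $Q_{31}$. If we nevertheless assigned $x_{31}$ the arbitrary coefficient 3 and then lifted $x_{32}$, we would get

$$x_{11}+(3x_{21}+2x_{22})+(3x_{31}+2x_{32})\le5,$$

with witness $(0,0,1,1,0)$ for the last step. This is a pack inequality of Del Pia et al. (2022a). It follows from (2) and (3) when $x_{22}$ and $x_{32}$ are both positive, and from (1) and (3) otherwise. It is not a lifting of (9). □

**5. Extensions and further research.** Complementarity constraints may overlap, as in Fischer and Pfetsch (2018) and Del Pia et al. (2022b). The proofs in §§2 and 4 use (2) only as a list of conflicting pairs, so they also establish the following.

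COROLLARY 1. *Let $G$ be a simple graph on $I$. Replace (2) by $x_kx_l=0$ for every edge $kl$ of $G$, and say that two indices conflict if they are adjacent. Then, under Assumption 1, Lemmas 1 and 2 and Theorem 3 remain true.* □

That the restrictions on the support are pairwise is needed only to show that $\hat x$ is feasible. This explains Example 7 of DJN, where the knapsack constraint is $5x_1+4x_2+2x_3\le7$ and at most two variables may be positive. There, fixing $x_2=1$ leads to $5x_1+5x_2+3x_3\le8$, in which $\alpha_2>a_2$. The point $(1,0,1)$ is a witness for $x_2$, and our scaling turns it into $(\frac37,1,\frac37)$, which has too many positive components. It would be interesting to characterize the downward closed families of allowed supports for which Theorem 3 holds for all positive weights and capacities.
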